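# Learning Linear Classifiers Below Cover's Capacity under Mixtures of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear classifiers in $d$ dimensions, with inputs from an unknown mixture of a fixed number of log-concave distributions, we prove that $(1+\epsilon)d$ examples give a constant advantage over random guessing when $d$ is large, whereas $d$ examples give none in the worst case. The means, covariances and mixing weights are arbitrary, and no margin is assumed. The learner is improper and takes exponential time. On the same class, the hard-margin support vector machine needs $(2-o(1))d$ examples. We also give an efficient proper learner whose advantage from $d+3$ examples is $1/\mathrm{poly}(d,K)$ for mixtures with $K$ components.

**Keywords:** Statistical learning theory, learning curves, linear classifiers, weak learning.

## 1. Introduction

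We ask how many examples are needed before a linear classifier can be learned at all. A learner sees $m$ independent draws from an unknown distribution $D$ on $\mathbf{R}^d$, labeled by an unknown linear classifier, and predicts the label of one more draw. Guessing has error $1/2$. The learner's *advantage* is $1/2$ minus its probability of error.

For every $D$, the linear support vector machine (SVM) has error at most

$$\frac{d+1}{m+1}. \tag{1}$$

Long and Long (2020) prove this, and give a lower bound of $\frac{d-o(1)}{m}$ for proper learners when $d$ is fixed and $m\to\infty$.

When $m$ is proportional to $d$, (1) is no better than guessing until $m$ passes $2d$. This is the capacity found by Cover (1965): below it, almost every labeling of points in general position is linearly separable. No better analysis of the SVM can pass this barrier, and neither can a worst-case leave-one-out bound for any other learner (Proposition 4).

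In this paper, we show that for a broad class of distributions the true threshold is half of Cover's capacity. Fix $K$, and let $D$ range over all mixtures of $K$ log-concave densities. For $m=\lfloor\alpha d\rfloor$ and $d\to\infty$, we prove that

$$\text{the optimal worst-case error tends to } 1/2 \quad\text{if and only if}\quad \alpha\le 1 .$$

The components may overlap, and their covariances may be arbitrarily ill-conditioned and unrelated to one another. If an inverse-polynomial advantage is enough, then $K$ may be polynomial in $d$, and the threshold lies between $d+1$ and $d+3$ examples.

The proof shows that the labels of an i.i.d. sample are compressible, although almost all labelings are separable. Rescale the examples so that their distances to the decision boundary are comparable. Least squares then fits the true labels better than it fits random ones, by an amount linear in $m$. Independence enters through the fact that an off-diagonal entry of the least-squares projection is a positive semidefinite kernel in the two examples that index it.

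The difficulty is that the right rescaling depends on which component produced each example. Describing this would cost more bits than the fit saves. We show that, whenever the fit cannot be guaranteed, the leverage scores reveal more of the hidden partition at negligible cost. This can happen fewer than $K$ times.

We do not settle the fully distribution-free question. Our constant advantage depends on $K$, and we do not know whether a constant advantage is possible for all distributions when $1<\alpha<2$.

**Related work.** Goldman et al. (1990) initiated the study of the sample complexity of weak learning. For classes of VC-dimension $d$, Helmbold and Warmuth (1995) obtained an inverse-polynomial advantage from $2d-\Omega(\sqrt{d\log d})$ examples. Leave-one-out bounds such as (1) and that of Haussler et al. (1994) hold in the transductive model. In the realizable case, that model matches the i.i.d. model up to constant factors in the error (see Dughmi et al., 2024), which is too coarse to detect the gap found here.

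Exact asymptotics are known for particular convex methods on Gaussian and Gaussian mixture data (Deng et al., 2019; Kammoun and Alouini, 2020; Loureiro et al., 2021). Our bounds instead hold uniformly over all parameters of the mixture.

Several of our tools have precedents. Kong and Valiant (2018) use quadratic forms in the labels to detect a linear signal. Turning a short list of labelings into a predictor is standard (Haussler, Kearns and Schapire, 1994; Helmbold and Warmuth, 1995). Section 5 uses the idea of Forster (2002) that a linear map and a rescaling create a margin; Diakonikolas et al. (2021) learn such a map for arbitrary distributions from polynomially many points. Our lower bound adapts a familiar obstruction in linear regression (see Mourtada, 2022).

## 2. Preliminaries and main results

Let $r=d+1$, and for $\mathbf{x}\in\mathbf{R}^d$ let $\mathbf{u}=(\mathbf{x},1)\in\mathbf{R}^r$. The class $F_d$ consists of the functions $f(\mathbf{x})=\mathrm{sign}(\mathbf{w}\cdot\mathbf{u})$ with $\mathbf{w}\ne0$, where $\mathrm{sign}(0)=1$.

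A *learner* is a measurable randomized rule that maps labeled examples to a classifier. It is *proper* if the classifier is in $F_d$. Let $\mathrm{er}_{D,f}(A,m)$ be the probability that $A$, given $m$ independent draws from $D$ labeled by $f$, misclassifies a further independent draw.

We use log-concavity only through a small-ball condition, in the spirit of Mendelson (2015). For $p\ge1$, a distribution is *$p$-regular* if it has finite second moments and, for every $\mathbf{v}\ne0$ and $s>0$,

$$\mathbf{Pr}\left(|\mathbf{v}\cdot\mathbf{u}|\le s\,\big(\mathbf{E}(\mathbf{v}\cdot\mathbf{u})^2\big)^{1/2}\right)\le p\,s^{1/p}. \tag{2}$$

Let $M_d(K,p)$ be the set of mixtures of $K$ such distributions on $\mathbf{R}^d$.

Carbery and Wright (2001) proved that a nonzero polynomial $P$ of degree at most $\ell$ satisfies $\mathbf{Pr}(|P|\le s(\mathbf{E}P^2)^{1/2})\le C\ell s^{1/\ell}$ under every log-concave density, where $C\ge1$ is an absolute constant. Hence log-concave densities, including all nondegenerate Gaussians, are $C$-regular. The vector of nonconstant monomials of degree at most $\ell$ in such a random vector is $C\ell$-regular. Our upper bounds therefore also cover polynomial threshold functions of fixed degree, with $d$ the number of monomials.

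Here is our main result.

**Theorem 1** *For all $\epsilon>0$, $K\ge1$ and $p\ge1$, there is a $\gamma>0$ with the following property. For all sufficiently large $d$ and all $m\ge(1+\epsilon)d$, some learner $A$, not necessarily proper, satisfies*
$$\mathrm{er}_{D,f}(A,m)\le \tfrac12-\gamma\qquad\text{for all } D\in M_d(K,p) \text{ and } f\in F_d .$$

A smaller advantage appears almost immediately after $d$ examples.

**Theorem 2** *There is a proper learner $A$ such that, for all $d,K,p$, all $D\in M_d(K,p)$ and all $f\in F_d$,*
$$\mathrm{er}_{D,f}(A,d+3)\le \tfrac12-K^{-2}\big(8p(d+2)^2\big)^{-8p-3}.$$
*It reads one label, draws $d+2$ Gaussian variables and performs $O(d^3)$ arithmetic operations.*

The next two statements are proved in the appendices. The first shows that the threshold in Theorems 1 and 2 cannot be lowered.

**Proposition 3** *If $m\le d$, then, for every learner $A$, the supremum of $\mathrm{er}_{D,f}(A,m)$ over nondegenerate Gaussians $D$ and $f\in F_d$ is at least $1/2$.*

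**Proposition 4** *Let $d\ge2$, $\epsilon>0$, $1\le m\le(2-\epsilon)d$ and $\eta=e^{-\epsilon^2d/4}$.*

- *(a) The supremum of the error of the hard-margin SVM, over nondegenerate Gaussians $D$ and $f\in F_d$, is at least $1/2-\eta$.*
- *(b) For every learner and every set of $m+1$ points in general position in $\mathbf{R}^d$, some $f\in F_d$ makes the expected fraction of leave-one-out mistakes at least $1/2-\eta$.*

In Sections 3 and 4 we discard surplus examples so that $m=\lceil(1+\epsilon)d\rceil$, and we put $n=m+1$. The training and test points together are $\mathbf{u}_1,\dots,\mathbf{u}_n$, with labels $\mathbf{y}\in\{-1,1\}^n$. By (2), hyperplanes have probability zero, so we may assume that any $r$ of these points are linearly independent.

## 3. The $K=1$ case

This section sets up the argument and completes it for one component. Its two lemmas do not use regularity.

First, it is enough to find, without seeing any labels, a short list that often contains $\mathbf{y}$.

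**Lemma 5** *For each integer $k\ge2$, let $L_k\subseteq\{-1,1\}^n$ depend measurably on $\mathbf{u}_1,\dots,\mathbf{u}_n$. There is a learner $A$ such that, for all $D$ and $f$, and all $k$ and $\lambda\ge0$ for which $|L_k|\le 2^ne^{-\lambda n}$ almost surely,*
$$1-2\,\mathrm{er}_{D,f}(A,m)\ \ge\ \lambda\,\mathbf{Pr}(\mathbf{y}\in L_k)-\frac{k\ln 2}{n}.$$

**Proof** Let $L_1=\{-1,1\}^n$. Let $q$ be the mixture that gives weight $2^{-k}$ to the uniform distribution on $L_k$, using $L_1$ in place of any empty list.

The learner inserts the test point among the training points at a uniformly random position $i$. It draws its prediction from the conditional distribution of coordinate $i$ under $q$, given $y_1,\dots,y_{i-1}$. The $n$ points are i.i.d. and independent of $i$, and the prediction is correct with probability $q_i=q(y_i\mid y_1,\dots,y_{i-1})$. Since $2q_i-1\ge\ln(2q_i)$,
$$1-2\,\mathrm{er}_{D,f}(A,m)\ge\frac1n\sum_i\mathbf{E}\ln(2q_i)=\frac1n\,\mathbf{E}\ln\big(2^nq(\mathbf{y})\big).$$
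The last logarithm is always at least $-\ln2$. It is at least $\lambda n-k\ln2$ when $\mathbf{y}\in L_k$. ■

Our lists come from weighted least squares. Given weights $\mathbf{t}\in[0,\infty)^n$, call $i$ *active* if $t_i>0$. Let $Q=Q_{\mathbf{t}}$ be the orthogonal projection of $\mathbf{R}^n$ onto
$$\Big\{\mathbf{h}:\ h_i=0\text{ for inactive } i,\quad \sum_i h_it_i\mathbf{u}_i=0\Big\}.$$
For active $i$, the entry $Q(i,i)$ is one minus the leverage score of $t_i\mathbf{u}_i$. We will use three facts.

- **(Q1)** $Q$ annihilates $(t_i\,\mathbf{v}\cdot\mathbf{u}_i)_{i\le n}$ for every $\mathbf{v}$. Its trace is at least the number of active indices minus $r$.
- **(Q2)** Let $Q^{(i)}$ be the projection obtained by setting $t_i=0$. Its range has codimension at most one in the range of $Q$. So the diagonal entries of $Q-Q^{(i)}$ are nonnegative and sum to at most $1$.
- **(Q3)** Let $i$ be active and let $\Sigma=\sum_{l\ne i}t_l^2\mathbf{u}_l\mathbf{u}_l^\top$. If $\Sigma$ is invertible, the Sherman–Morrison formula gives $Q(i,i)=1/(1+t_i^2\mathbf{u}_i^\top\Sigma^{-1}\mathbf{u}_i)$. Otherwise at most $r$ indices are active, and $Q=0$.

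Define
$$S_{\mathbf{t}}(\mathbf{y})=\mathrm{tr}\,Q-\mathbf{y}^\top Q\mathbf{y}=-\sum_{i\ne l}Q(i,l)\,y_iy_l .$$
This compares the least-squares residual of $\mathbf{y}$ with the average residual of a random labeling. It is never more than $n$.

For a uniformly random $\boldsymbol{\sigma}\in\{-1,1\}^n$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds $\mathbf{Pr}(|\boldsymbol{\sigma}^\top Q\boldsymbol{\sigma}-\mathrm{tr}\,Q|\ge z)$ by $2\exp(-c_0\min\{z^2/\|Q\|_F^2,\ z/\|Q\|\})$, with $c_0>0$ absolute. Since $Q$ is a projection,

$$\mathbf{Pr}\big(S_{\mathbf{t}}(\boldsymbol{\sigma})\ge an\big)\le 2e^{-c_0a^2n}\qquad(0<a\le1). \tag{3}$$

The true labels behave differently.

**Lemma 6** *Suppose that the pairs $(\mathbf{u}_i,t_i)$ are i.i.d. Let $y_i=\mathrm{sign}(\mathbf{w}\cdot\mathbf{u}_i)$ and $\zeta_i=t_i\,\mathbf{w}\cdot\mathbf{u}_i$, and suppose that $\mathbf{E}\zeta_1^2\le1$. Then*
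$$\mathbf{E}\,S_{\mathbf{t}}(\mathbf{y})\ \ge\ n\,\big(\mathbf{E}\,[\,Q(1,1)\,|\zeta_1|\,]\big)^2 .$$

**Proof** For square-integrable functions $\phi,\psi$ of one pair, define
$$\langle\phi,\psi\rangle=-\mathbf{E}\,[\,Q(1,2)\,\phi(\mathbf{u}_1,t_1)\,\psi(\mathbf{u}_2,t_2)\,].$$
We claim that this symmetric bilinear form is positive semidefinite.

Put $\mathbf{a}_i=t_i\mathbf{u}_i$. Then $-Q(1,2)$ is the limit, as $\rho\downarrow0$, of
$$H_\rho=\mathbf{a}_1^\top\Big(\rho I+\sum_{i\le n}\mathbf{a}_i\mathbf{a}_i^\top\Big)^{-1}\mathbf{a}_2 ,$$
and $|H_\rho|\le1$. Condition on pairs $3,\dots,n$. Let $\Sigma=\rho I+\sum_{i\ge3}\mathbf{a}_i\mathbf{a}_i^\top$, and let $G$ be the $2\times2$ matrix with $G_{il}=\mathbf{a}_i^\top\Sigma^{-1}\mathbf{a}_l$. By the Woodbury identity, $H_\rho$ is the off-diagonal entry of $I-(I+G)^{-1}$. Thus
$$H_\rho=\frac{G_{12}}{(1+G_{11})(1+G_{22})-G_{12}^2}=\sum_{k\ge0}\frac{G_{12}^{2k+1}}{(1+G_{11})^{k+1}(1+G_{22})^{k+1}} .$$
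The $k$th term equals $\Psi_k(\mathbf{a}_1)\cdot\Psi_k(\mathbf{a}_2)$ for the bounded map
$$\Psi_k(\mathbf{a})=\frac{(\Sigma^{-1/2}\mathbf{a})^{\otimes(2k+1)}}{(1+\mathbf{a}^\top\Sigma^{-1}\mathbf{a})^{k+1}} .$$
The first two pairs are conditionally i.i.d. So this term contributes $\|\mathbf{E}[\phi\Psi_k]\|^2\ge0$ to the conditional expectation of $H_\rho\,\phi(\mathbf{u}_1,t_1)\,\phi(\mathbf{u}_2,t_2)$. All terms of the series have the same sign, so its partial sums are bounded by $1$ in absolute value. Dominated convergence, in $k$ and then in $\rho$, proves the claim.

By (Q1), $-\sum_{l\ne1}Q(1,l)\zeta_l=Q(1,1)\zeta_1$. Multiply by $y_1$, or by $\zeta_1$, and take expectations:
$$(n-1)\langle y,\zeta\rangle=\mathbf{E}\,[Q(1,1)|\zeta_1|],\qquad (n-1)\langle\zeta,\zeta\rangle=\mathbf{E}\,[Q(1,1)\zeta_1^2]\le1 .$$
Also $\mathbf{E}S_{\mathbf{t}}(\mathbf{y})=n(n-1)\langle y,y\rangle$. The Cauchy–Schwarz inequality for $\langle\cdot,\cdot\rangle$ finishes the proof. ■

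Since $S_{\mathbf{t}}\le n$, for every $a>0$ we have

$$\mathbf{E}\,S_{\mathbf{t}}(\mathbf{y})\ge an\quad\Longrightarrow\quad\mathbf{Pr}\big(S_{\mathbf{t}}(\mathbf{y})\ge an/2\big)\ge a/2. \tag{4}$$

Now let $K=1$, and give every point the weight $(\mathbf{E}(\mathbf{w}\cdot\mathbf{u})^2)^{-1/2}$. The learner can compute $Q$, which does not depend on this common value. By (Q1), $\mathbf{E}Q(1,1)\ge(n-r)/n\to\epsilon/(1+\epsilon)$. By (2), and because $Q(1,1)\le1$,

$$\mathbf{E}\,[Q(1,1)|\zeta_1|]\ \ge\ s\,\big(\mathbf{E}Q(1,1)-p\,s^{1/p}\big). \tag{5}$$

For a small fixed $s$ and large $d$, this is bounded below by a positive constant. Take $L_k=\{\boldsymbol{\sigma}:S_{\mathbf{t}}(\boldsymbol{\sigma})\ge n/k\}$. For a large fixed $k$, Lemma 6 and (4) show that $L_k$ contains $\mathbf{y}$ with constant probability. By (3), it contains an exponentially small fraction of all labelings. Lemma 5 now gives Theorem 1 for $K=1$.

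## 4. The $K>1$ case

Write $D=\sum_j\pi_jD_j$, and let $c_i$ be the unobserved index of the component that produced $\mathbf{u}_i$. With equal weights, $\mathbf{E}\zeta_1^2$ may be dominated by a component on which $Q(1,1)$ is nearly zero, and then Lemma 6 gives nothing. We will enlarge the lists to allow for different weights on different components.

### 4.1. The learner

A *coloring* is a map $\chi:\{1,\dots,n\}\to\{0,\dots,K\}$. For $\tau\in(0,\infty)^K$, with the convention $\tau_0=0$, let $\tau\circ\chi$ be the weight vector $(\tau_{\chi(i)})_{i\le n}$.

**Lemma 7** *Fix the points and a coloring $\chi$, and round each entry of $Q_{\tau\circ\chi}$ down to a multiple of $n^{-2}$. As $\tau$ varies, at most $n^{O(K)}$ different matrices arise.*

**Proof** If at most $r$ indices are active, then $Q=0$. Otherwise, let $B$ have rows $\tau_{\chi(i)}\mathbf{u}_i^\top$ for the active $i$. On those indices, $Q=I-B(B^\top B)^{-1}B^\top$. Each entry is a ratio of polynomials in $\tau$ of degree at most $2r$, with positive denominator $\det(B^\top B)$. The rounded matrix is therefore determined by the signs of $O(n^4)$ polynomials of degree at most $2r$. A family of $N\ge K$ real polynomials of degree at most $\Delta$ in $K$ variables has at most $(O(\Delta N))^K$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Pollack and Roy, 1993). ■

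For $0<\delta<1$, say that two colorings are *close* if they differ in at most $\delta n$ places. Let $\mathcal{C}_0(\delta)$ contain the colorings close to the constant coloring $1$. Let $\mathcal{C}_{b+1}(\delta)$ contain those close to a coloring

$$i\ \mapsto\ \varphi\Big(\chi(i),\ \mathbf{1}\big[Q_{\tau\circ\chi}(i,i)\ge\theta\big]\Big), \tag{6}$$

where $\chi\in\mathcal{C}_b(\delta)$, $\tau\in(0,\infty)^K$, $\theta\in[0,1]$ is a multiple of $n^{-2}$, and $\varphi$ is any map from $\{0,\dots,K\}\times\{0,1\}$ to $\{0,\dots,K\}$. These families increase with $b$ and do not depend on the labels.

At most $(eK/\delta)^{\delta n}$ colorings are close to a given one. By Lemma 7, each $\chi$ gives only polynomially many colorings (6). Hence
$$\ln|\mathcal{C}_K(\delta)|\le(K+1)\,\delta n\ln(eK/\delta)+O_K(\ln n).$$
For $k\ge2$, choose $\delta_k$ with $(K+1)\delta_k\ln(eK/\delta_k)\le c_0/(16k^2)$, and let
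$$L_k=\big\{\boldsymbol{\sigma}:\ S_{\tau\circ\chi}(\boldsymbol{\sigma})\ge n/k\ \text{ for some }\chi\in\mathcal{C}_K(\delta_k)\text{ and some }\tau\big\}.$$
Membership is a semialgebraic condition on the points, so it is measurable. Our learner $A$ is the one that Lemma 5 builds from these lists.

Two projections with the same rounding give values of $S$ that differ by at most $1$. Choose one representative for each $\chi$ and each rounding, and apply (3) to it with $a=1/(2k)$. A union bound shows that, for fixed $k$ and all large $n$,

$$|L_k|\le2^n\exp\big(-c_0n/(8k^2)\big). \tag{7}$$

### 4.2. The analysis

Suppose that $A$ fails to satisfy Theorem 1 for every $\gamma>0$. Then there is a sequence of instances $(d,D,f)$, with $d\to\infty$, along which $\liminf\mathrm{er}_{D,f}(A,m)\ge1/2$. By Lemma 5 and (7), we reach a contradiction if we find a fixed $k$ and a subsequence on which

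$$\liminf\ \mathbf{Pr}(\mathbf{y}\in L_k)>0. \tag{8}$$

All limits below are taken along this sequence, and we pass to a subsequence finitely many times.

We may assume that each $\pi_j$ converges. Let $J$ be the set of $j$ for which the limit is positive. The next lemma says that, on a component where $Q(1,1)$ is not negligible on average, it is almost never negligible.

**Lemma 8** *Suppose that, in each instance, $t_i$ is a deterministic function of $c_i$. Let $j\in J$, and suppose that $\kappa_j=\mathbf{E}[Q(1,1)\mid c_1=j]$ tends to $\kappa>0$. Then $\mathbf{Pr}(Q(1,1)<\theta\mid c_1=j)\to0$ whenever $\theta\to0$.*

**Proof** Let $\mathcal{R}$ denote $(c_i,\mathbf{u}_i)_{i\ge3}$, and let
$$\Phi=\mathbf{E}\,[\,Q^{(2)}(1,1)\mid\mathcal{R},\ c_1=j\,].$$
We first show that $\Phi\to\kappa$ in probability.

Put $X_i=\mathbf{1}[c_i=j]\,Q(i,i)$ and $X=\sum_iX_i$, so that $\mathbf{E}X=n\pi_j\kappa_j$. By (Q2), changing one pair $(c_i,\mathbf{u}_i)$ changes $X$ by at most $1$. The Efron–Stein inequality gives $\mathrm{Var}\,X\le n$.

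Next put $Y_1=\mathbf{1}[c_1=j]\,Q^{(2)}(1,1)$ and $Y_2=\mathbf{1}[c_2=j]\,Q^{(1)}(2,2)$. Given $\mathcal{R}$, these are independent, each with mean $\pi_j\Phi$. By (Q2), $0\le Y_i\le X_i$. By (Q2) and symmetry, $\mathbf{E}(X_1-Y_1)\le1/(n-1)$. Therefore $\mathbf{E}\Phi\to\kappa$, while
$$\pi_j^2\,\mathbf{E}\Phi^2=\mathbf{E}Y_1Y_2\le\mathbf{E}X_1X_2\le\frac{\mathbf{E}X^2}{n(n-1)}\le\pi_j^2\kappa_j^2+o(1).$$
So $\mathrm{Var}\,\Phi\to0$, as required.

Now condition on $c_1=j$ and on a value of $\mathcal{R}$ with $\Phi\ge\kappa/2$. By (Q3), $t_1>0$, the matrix $\Sigma=\sum_{i\ge3}t_i^2\mathbf{u}_i\mathbf{u}_i^\top$ is invertible, and
$$Q^{(2)}(1,1)=\frac1{1+Z},\qquad Z=t_1^2\,\mathbf{u}_1^\top\Sigma^{-1}\mathbf{u}_1 .$$
Write $Z=\sum_lZ_l^2$, where the $Z_l$ are nonzero linear functions of $\mathbf{u}_1$. Let $\mu_l=\mathbf{E}Z_l^2$ and $\mu=\sum_l\mu_l=\mathbf{E}Z$.

If $Z\le s^2\mu/2$, then $\sum_l\mu_l\mathbf{1}[Z_l^2\le s^2\mu_l]\ge\mu/2$. By (2) and Markov's inequality, this has probability at most $2ps^{1/p}$. Consequently,
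$$\frac\kappa2\le\Phi\le 2ps^{1/p}+\frac{2}{s^2\mu}.$$
Choose $s$ with $2ps^{1/p}=\kappa/4$. Then $\mu\le8/(\kappa s^2)$, which is a constant. By Markov's inequality, the conditional probability that $1/(1+Z)<\theta$ is at most $\theta(1+\mu)\to0$. Since $Q(1,1)\ge Q^{(2)}(1,1)$, the lemma follows. ■

A *grouping* is a map $g:\{1,\dots,K\}\to\{0,\dots,K\}$ that vanishes exactly outside $J$. Its *groups* are the nonempty preimages of nonzero colors. We say that $g$ is *recovered at stage $b$* if, for every fixed $\delta$, the coloring $i\mapsto g(c_i)$ lies in $\mathcal{C}_b(\delta)$ with probability tending to $1$.

The grouping that equals $1$ on $J$ is recovered at stage $0$, because the expected fraction of points from the other components tends to zero.

Suppose that $g$ is recovered at stage $b$. In each group, choose a *leader* $j$ that maximizes $\mathbf{E}_{D_j}(\mathbf{w}\cdot\mathbf{u})^2$, and set
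$$\tau_{g(j)}=\big(\mathbf{E}_{D_j}(\mathbf{w}\cdot\mathbf{u})^2\big)^{-1/2}.$$
Give unused nonzero colors weight $1$, and let $t_i=\tau_{g(c_i)}$. The pairs $(\mathbf{u}_i,t_i)$ are i.i.d., and $\mathbf{E}\zeta_1^2\le1$.

Pass to a subsequence on which the leaders are fixed and each $\kappa_j$, $j\in J$, converges. Call $j$ *visible* if its limit is positive. By (Q1),
$$\sum_{j\in J}\pi_j\kappa_j=\frac{\mathbf{E}\,\mathrm{tr}\,Q}{n}\ge\sum_{j\in J}\pi_j-\frac rn\ \longrightarrow\ \frac{\epsilon}{1+\epsilon},$$
so some component is visible. There are two cases.

First, suppose that some leader $j$ is visible. Since $\mathbf{E}[\zeta_1^2\mid c_1=j]=1$, the argument for (5) gives
$$\mathbf{E}\,[Q(1,1)|\zeta_1|]\ge\pi_j\,s\,(\kappa_j-ps^{1/p}).$$
For a small fixed $s$, the right side has a positive limit. By Lemma 6 and (4), there is an $a>0$ such that eventually $\mathbf{Pr}(S_{\mathbf{t}}(\mathbf{y})\ge an/2)\ge a/2$. Fix $k\ge\max\{2,2/a\}$. Provided that $b\le K$, the coloring $i\mapsto g(c_i)$ lies in $\mathcal{C}_K(\delta_k)$ with probability tending to $1$. Hence $\mathbf{Pr}(\mathbf{y}\in L_k)\ge a/2-o(1)$, which is (8).

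Otherwise, no leader is visible, and so some group contains both visible and invisible components. Let $g'$ be a grouping that splits every group into its visible and invisible parts. It has more groups than $g$.

We claim that $g'$ is recovered at stage $b+1$. Let $\theta$ be the least positive multiple of $n^{-2}$ that is at least $\sqrt{\kappa_j}$ for every invisible $j\in J$. Then $\theta\to0$. The probability
$$\mathbf{Pr}\big(Q(1,1)\ge\theta\mid c_1=j\big)$$
tends to $0$ for invisible $j$, by Markov's inequality, and tends to $1$ for visible $j$, by Lemma 8. Take $\chi(i)=g(c_i)$ in (6), and let $\varphi$ carry out the split, keeping color $0$ fixed. The resulting coloring differs from $i\mapsto g'(c_i)$ in $o(n)$ places in expectation. This proves the claim.

There can be at most $K$ groups, so the first case occurs at some stage $b\le K-1$. This establishes (8) and completes the proof of Theorem 1. ■

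## 5. Learning from $d+3$ examples

We now prove Theorem 2. Let $N=d+2$, and define
$$h_l=(-1)^l\det(\mathbf{u}_1,\dots,\mathbf{u}_{l-1},\mathbf{u}_{l+1},\dots,\mathbf{u}_N).$$
Almost surely every $h_l$ is nonzero, and $\sum_lh_l\mathbf{u}_l=0$ is the only linear relation among these points, up to scale. So $\mathbf{v}\mapsto(h_l\,\mathbf{v}\cdot\mathbf{u}_l)_{l\le N}$ is a bijection onto the vectors whose entries sum to zero.

The learner draws a standard Gaussian $\boldsymbol{\xi}\in\mathbf{R}^N$, with average entry $\bar\xi$, and solves
$$h_l\,\mathbf{v}\cdot\mathbf{u}_l=\xi_l-\bar\xi\qquad(l\le N).$$
Of the classifiers given by $\mathbf{v}$ and $-\mathbf{v}$, it outputs the one that is correct on example $N+1$. It needs $\mathbf{h}$ only up to scale, so two linear systems suffice. If $\beta=\mathbf{E}_{\mathbf{x}}[f(\mathbf{x})\,\mathrm{sign}(\mathbf{v}\cdot\mathbf{u})]$, then its error is $(1-\mathbf{E}\beta^2)/2$.

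Any $\mathbf{u}$ can be written as $\sum_lb_lh_l\mathbf{u}_l$. Let $\Gamma\mathbf{u}$ be $\mathbf{b}$ with its average entry subtracted; this does not depend on the choice of $\mathbf{b}$. Put $\zeta_l=h_l\,\mathbf{w}\cdot\mathbf{u}_l$. Then
$$\mathbf{v}\cdot\mathbf{u}=\boldsymbol{\xi}\cdot\Gamma\mathbf{u},\qquad\mathbf{w}\cdot\mathbf{u}=\boldsymbol{\zeta}\cdot\Gamma\mathbf{u},\qquad\|\Gamma\mathbf{u}\|\le\|\mathbf{b}\| .$$
Define $\mathrm{mar}(\mathbf{u})=|\mathbf{w}\cdot\mathbf{u}|/(\|\boldsymbol{\zeta}\|\,\|\Gamma\mathbf{u}\|)$. For $\mathbf{a}\ne0$ we have $\mathbf{E}[\boldsymbol{\xi}\,\mathrm{sign}(\boldsymbol{\xi}\cdot\mathbf{a})]=\sqrt{2/\pi}\;\mathbf{a}/\|\mathbf{a}\|$. Hence
$$\mathbf{E}\left[\beta\,\frac{\boldsymbol{\xi}\cdot\boldsymbol{\zeta}}{\|\boldsymbol{\zeta}\|}\right]=\sqrt{2/\pi}\ \mathbf{E}\,\mathrm{mar}(\mathbf{u}),$$
where $\mathbf{u}$ is a fresh point. By Cauchy–Schwarz, the advantage satisfies

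$$\tfrac12\mathbf{E}\beta^2\ge\tfrac1\pi\big(\mathbf{E}\,\mathrm{mar}(\mathbf{u})\big)^2. \tag{9}$$

Let $T=(8pN^2)^{2p}$. Suppose that $\mathbf{u},\mathbf{u}'$ are independent draws from one component and $L$ is a nonzero linear function. Applying (2) to $\mathbf{u}$ and Chebyshev's inequality to $\mathbf{u}'$ gives

$$\mathbf{Pr}\big(|L(\mathbf{u}')|>T|L(\mathbf{u})|\big)\le pT^{-1/(2p)}+T^{-1}\le\frac1{4N^2}. \tag{10}$$

For each $i\le N$, draw a new point $\mathbf{u}_i'$ from the component $c_i$ that produced $\mathbf{u}_i$. For $l\ne i$, let $h_l^{(i)}$ be the value of $h_l$ when $\mathbf{u}_i'$ replaces $\mathbf{u}_i$. Given the other points, $h_l$ is a nonzero linear function of $\mathbf{u}_i$. So, by (10), with probability at least $3/4$,
$$|h_l^{(i)}|\le T|h_l|\quad\text{and}\quad|\mathbf{w}\cdot\mathbf{u}_i|\le T\,|\mathbf{w}\cdot\mathbf{u}_i'|\qquad\text{for all } i \text{ and all } l\ne i .$$
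Also, with probability at least $3/4$, we have $\pi_{c_i}\ge1/(4KN)$ for all $i$. Both events hold with probability at least $1/2$.

Suppose that they do, and let $i$ maximize $|\zeta_i|$. From $h_i\mathbf{u}_i'=-\sum_{l\ne i}h_l^{(i)}\mathbf{u}_l$ we get $\|\Gamma\mathbf{u}_i'\|\le\sqrt N\,T/|h_i|$. Moreover, $\|\boldsymbol{\zeta}\|\le\sqrt N\,|h_i|\,|\mathbf{w}\cdot\mathbf{u}_i|$. Therefore $\mathrm{mar}(\mathbf{u}_i')\ge1/(NT^2)$.

The index $i$ depends only on the original points, and a fresh point comes from component $c_i$ with probability $\pi_{c_i}$. So $\mathbf{E}\,\mathrm{mar}(\mathbf{u})\ge1/(8KN^2T^2)$. By (9), the advantage is at least
$$\frac{1}{64\pi K^2N^4T^4}\ge K^{-2}(8pN^2)^{-8p-3}.\qquad■$$

## Appendix A. Lower bound proof

We prove Proposition 3. It suffices to treat $m=d$. Let $n=d+1$, and draw the following independently:

- an $n\times d$ matrix $X$ with rows $(\mathbf{x}_i',1)$, where the $\mathbf{x}_i'$ are standard Gaussian in $\mathbf{R}^{d-1}$;
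- a standard Gaussian $\boldsymbol{\xi}\in\mathbf{R}^n$, and $\boldsymbol{\theta}\sim N(0,\sigma^2I_d)$;
- $U$ uniform on $[0,R]$, and a uniform sign $o$.

Put $\mathbf{b}=X\boldsymbol{\theta}+e^U\boldsymbol{\xi}$, $\mathbf{x}_i=(\mathbf{x}_i',b_i)$ and $y_i=o\,\mathrm{sign}(\xi_i)$. Given $(\boldsymbol{\theta},U,o)$, the points are i.i.d. from a nondegenerate Gaussian, and almost surely they are labeled by a fixed member of $F_d$.

Almost surely $X$ has rank $d$. Let $\mathbf{h}$ be a unit vector orthogonal to its columns, chosen as a function of $X$, and let $s=\mathrm{sign}(\mathbf{h}\cdot\boldsymbol{\xi})$.

Fix $X$, $\boldsymbol{\xi}$ and $o$. As $\sigma\to\infty$, the term $X\boldsymbol{\theta}$ absorbs the component of $e^U\boldsymbol{\xi}$ in the column space of $X$. So the total variation distance between $\mathbf{b}$ and $X\boldsymbol{\theta}+e^U(\mathbf{h}\cdot\boldsymbol{\xi})\mathbf{h}$ tends to zero. Shifting $U$ shows that the latter is within $\big|\ln|\mathbf{h}\cdot\boldsymbol{\xi}|\big|/R$, in total variation, of
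$$\mathbf{b}'=X\boldsymbol{\theta}+s\,e^U\mathbf{h}.$$
By dominated convergence, the effect on the learner's error of replacing $\mathbf{b}$ with $\mathbf{b}'$ vanishes as first $\sigma\to\infty$ and then $R\to\infty$.

The map $(\boldsymbol{\xi},o)\mapsto(-\boldsymbol{\xi},-o)$ preserves the distribution, fixes $\mathbf{y}$ and negates $s$. So $s$ is a uniform sign independent of $(X,\mathbf{y})$. It follows that $\mathbf{y}$ is uniform and independent of $(X,\mathbf{b}')$. After the replacement, every learner has error exactly $1/2$. ■

## Appendix B. The SVM and leave-one-out bounds

We prove Proposition 4. Cover (1965) showed that a uniformly random labeling of $N$ points in general position in $\mathbf{R}^k$ is separable by an affine hyperplane with probability $\mathbf{Pr}(\mathrm{Bin}(N-1,1/2)\le k)$. For both $(N,k)=(m,d-1)$ and $(N,k)=(m+1,d)$, the probability of failure is at most $\mathbf{Pr}(\mathrm{Bin}(m,1/2)\ge d)$. By Hoeffding's inequality, this is at most $\eta$.

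For (b), under a uniformly random labeling, the expected fraction of leave-one-out mistakes is $1/2$. The labelings that are not separable contribute at most $\eta$ to this expectation. So some separable labeling gives at least $1/2-\eta$.

For (a), let $\mathbf{x}=(\mathbf{x}',\rho\xi)$, with $(\mathbf{x}',\xi)$ standard Gaussian, and let the label be $\mathrm{sign}(\xi)$. The SVM minimizes $\|\mathbf{v}\|^2$ subject to $y_i(\mathbf{v}\cdot\mathbf{x}_i-b)\ge1$, and predicts a constant if all training labels agree.

With probability at least $1-\eta$, the training sample is separable using the $\mathbf{x}_i'$ alone. Suppose that it is, and that both labels occur. Let $(\mathbf{v}_0,b_0)$ be the unique solution for $\rho=0$. The last coordinate of $\mathbf{v}_0$ is zero, so this solution is feasible for every $\rho$. The solutions for $\rho\le1$ therefore satisfy $\|\mathbf{v}\|\le\|\mathbf{v}_0\|$, and their offsets are bounded because both labels occur. Any limit point as $\rho\to0$ is feasible and optimal for $\rho=0$, so the solutions converge to $(\mathbf{v}_0,b_0)$.

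Thus, on an event of probability at least $1-\eta$ determined by the training sample, the prediction converges almost surely to one that is independent of the test label. The lower limit of the error as $\rho\to0$ is at least $(1-\eta)/2$. ■
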